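# THE OPTIMAL NUMBER OF PAIRED COMPARISONS FOR SUBSPACE SELECTION IN THE PICASSO MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many paired comparisons are needed to decide which of $K$ subspaces contains an unknown point, in the noise model of the PICASSO algorithm of Canal et al. We assume that the point has a known norm bound and that query points can be chosen freely in the subspaces. Let $\rho\in(0,1/2]$ be the error rate of a comparison across subspaces. For $\rho\ge 1/4$, the minimax error after $N$ comparisons is exactly $\mathbb E(K-1-\mathrm{Bin}(N,1/2))_+/K$, and comparisons across subspaces do not help. The threshold $1/4$ is sharp for all $K\ge2$ and $N\ge1$. For any fixed $\rho$ and error probability $\delta$, the optimal budget is $\alpha K+O(1)$, where $\alpha<2$ is read off an explicit polygon. The only exceptions are the finitely many corners of the polygon, where it is $\alpha K+\Theta(\sqrt K)$. We also find the optimal budget to first order as $K\to\infty$ and $\delta\to0$ together, and show that for large $K$, query points of norm logarithmic in $1/\delta$ suffice to approach $\alpha$.

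***Index Terms***— Paired comparisons, union of subspaces, minimax lower bounds, knockout tournaments

## 1. INTRODUCTION

A person's preferences are often modeled by a point $\boldsymbol w$, which is located by asking which of two items lies closer to it [1, 2]. Canal et al. [3] studied this problem when the items lie in a union of $K$ known subspaces. Their PICASSO algorithm first finds the subspace containing $\boldsymbol w$, by comparing items from different subspaces. They prove that $O(K\log(K/\delta))$ comparisons give error probability $\delta$, with a constant that diverges as the noise level $\rho$ approaches $1/2$.

Part of this cost can be removed by known methods. Tournaments with repeated matches [4] reduce the budget to $O(K\log(1/\delta))$, the rate familiar from best-arm identification [5]. Exact optimality results exist for several nearby problems. They cover knockout plans with $K-1$ games [6], selection by noiseless comparisons [7], finite-horizon search with symmetric measurements of one location at a time [8], and sequential search in an infinite supply of coins [9]. Bandit models that mix comparisons with direct measurements have also been studied [10, 11]. To our knowledge, none of this work determines the optimal budget in the model of [3].

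That model offers a second source of information. Two items from the *same* subspace can be placed so that the answer is almost certain if $\boldsymbol w$ lies in that subspace. If it does not, the answer is a fair coin. One unexpected answer then rules the subspace out. Such a test examines only one candidate, whereas a comparison across subspaces examines two, so the question is how to combine them.

Our main contribution is to answer this question with matching upper and lower bounds, for a bounded target and freely chosen query points. Theorem 2.2 gives the exact minimax error for $\rho\ge1/4$. Theorem 2.3 treats all $\rho\in(0,1/2]$ and gives the optimal budget at fixed $\delta$ up to an additive constant, except at finitely many $\delta$, where the excess has order exactly $\sqrt K$. Theorem 3.1 covers $\delta\to0$ with $K\to\infty$, where the costs of $K$ and $\log(1/\delta)$ add rather than multiply. Theorem 4.1 shows how large the query points must be for this to happen.

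Our proofs borrow the comparison of experiments from Blackwell [12] and Lagrangian relaxation from Whittle [13]. Steering the remaining budget to keep the loss bounded is an idea of Arlotto and Gurvich [14]. The main new step is a closed-form potential for the relaxed problem (Lemma 2.4).

## 2. THE SWEEP ALGORITHM

We begin by reducing the model to a game with two kinds of move. We then analyze two variants of one algorithm, each with a matching lower bound.

### 2.1. Probability model

Let $S_1,\dots,S_K\subset\mathbb R^d$, $K\ge2$, be subspaces, none contained in another. The target and each query point lie in exactly one subspace, whose index is denoted $\sigma(\cdot)$. Put $i^*=\sigma(\boldsymbol w)$ and assume $\|\boldsymbol w\|\le R$. The parameters $R>0$, $\gamma>0$ and $0<\rho\le1/2$ are known, and $p=1-\rho$.

A query is a pair of distinct points $\boldsymbol x,\boldsymbol x'$. As in [3, Eq. (1)], each response uses fresh randomness and selects $\boldsymbol x$ with probability

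$$
\begin{cases}
\big(1+e^{-\gamma(\boldsymbol a^T\boldsymbol w-b)}\big)^{-1},&\sigma(\boldsymbol x)=\sigma(\boldsymbol x')=i^*,\\
p,&\sigma(\boldsymbol x)=i^*\ne\sigma(\boldsymbol x'),\\
\rho,&\sigma(\boldsymbol x)\ne i^*=\sigma(\boldsymbol x'),\\
1/2,&\sigma(\boldsymbol x)\ne i^*,\ \sigma(\boldsymbol x')\ne i^*,
\end{cases}\tag{1}
$$

where $\boldsymbol a=\frac{\boldsymbol x-\boldsymbol x'}{\|\boldsymbol x-\boldsymbol x'\|}$ and $b=\frac{\|\boldsymbol x\|^2-\|\boldsymbol x'\|^2}{2\|\boldsymbol x-\boldsymbol x'\|}$. The last case includes two points from the same wrong subspace.

Let $\mathcal E(K,N)$ be the infimum, over adaptive randomized strategies with at most $N$ queries, of the worst-case probability of misidentifying $i^*$. Define $\mathcal E_M(K,N)$ in the same way with query points of norm at most $M$. For $0<\delta<1$, the optimal budget is

$$N^*(K,\delta)=\min\{N:\mathcal E(K,N)\le\delta\}.$$

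Throughout, $B_N$ denotes a $\mathrm{Bin}(N,1/2)$ variable.

### 2.2. Algorithm overview

Consider a game in which $i^*$ is uniformly distributed and each move is one of the following.

- A *duel* between two subspaces. If one of them is the true subspace, it wins with probability $p$. Otherwise the winner is a fair coin.
- A *probe* of one subspace. The true subspace always passes. Any other passes with probability $1/2$.

**Lemma 2.1.** *$\mathcal E(K,N)$ equals the least error probability in this game with $N$ moves. For $M>R$ and $\eta=e^{-\gamma(M-R)}$,*

$$\mathcal E(K,N)\le\mathcal E_M(K,N)\le\mathcal E(K,N)+N\eta.$$

*Proof.* A real vector space is not a finite union of proper subspaces. Hence each $S_k$ contains a unit vector $\boldsymbol u_k$ lying in no other subspace.

First restrict the target to the points $\boldsymbol w_k=R\boldsymbol u_k$. A query across subspaces is a duel. A query within $S_k$ selects its first point with some known probability $q$ if $i^*=k$, and with probability $1/2$ otherwise. To simulate it, probe $k$, then select the first point with probability $q$ after a pass and $1-q$ after a failure. So no strategy has worst-case error below the optimum of the game.

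Conversely, take an optimal strategy for the game and relabel the subspaces at random, making its error the same for every $i^*$. Implement a duel by comparing $M\boldsymbol u_k$ with $M\boldsymbol u_l$. Implement a probe by comparing $(M-t)\boldsymbol u_k$ with $M\boldsymbol u_k$, and call it a pass if the first point is selected. If $k=i^*$, then $\boldsymbol a^T\boldsymbol w-b\ge M-R-t/2$. For small $t>0$ the failure probability is therefore at most $\eta$. A union bound gives the term $N\eta$, and letting $M\to\infty$ completes the proof. □

We work in this game until Section 4, and may assume that exactly $N$ moves are made. Let $P_k$ be the law of the transcript when $i^*=k$. Let $P_0$ be its law when all responses are fair coins, and let $L_k(t)$ be the likelihood ratio $dP_k/dP_0$ after $t$ moves.

Initially every $L_k$ equals 1. A probe of $k$ multiplies $L_k$ by $2$ or $0$. A duel multiplies the winner's ratio by $2p$ and the loser's by $2\rho$. The best final guess maximizes $L_k(N)$, and $\mathbb E_0\sum_kL_k(N)=K$. For that guess,

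$$K\,P(\text{success})=\mathbb E_0\max_kL_k(N),\qquad K\,P(\text{error})=\mathbb E_0T_1(L(N)),\tag{2}$$

where $T_m(L)$ is the sum of all but the $m$ largest coordinates of $L$, and $T_m=0$ for $m\ge K$.

Both variants follow Algorithm 1 and differ only in their choice of depths. We call one iteration of its loop a *block*.

**Algorithm 1** Sweep

```
Put the subspaces in random order
loop
    Choose a depth j ≥ 0
    Run a balanced knockout on the next 2^j subspaces (2^j − 1 duels)
    Probe its champion until it fails
end loop
Halt if too few subspaces remain or move N+1 would be needed
Return the most recent champion (any index if there is none)
```

### 2.3. Variant 1: Plain Sweep

Plain Sweep always uses depth $0$, so it never compares different subspaces.

**Theorem 2.2.** *For all $K\ge2$ and $N\ge1$,*

$$\mathcal E(K,N)\le\frac1K\,\mathbb E(K-1-B_N)_+,$$

*with equality if and only if $\rho\ge1/4$. The right side is the error of Plain Sweep in the game.*

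The threshold has a simple explanation. Probe one of two subspaces at random, and declare it the winner exactly when it passes. This reproduces a duel with $\rho=1/4$. The lower bound follows by tracking all the sums $T_m$ at once.

*Proof.* If the true subspace is in position $k$, Plain Sweep errs with probability $P(B_N\le k-2)$. Summing over $k$ gives $g_N:=\mathbb E(K-1-B_N)_+$.

Suppose $\rho\ge1/4$. Fix $1\le m<K$, and let $\theta$ be the $(m+1)$st largest coordinate of the current vector $L$. For every nonnegative vector $L'$,

$$T_m(L')\ge\sum_k\min(L'_k,\theta)-m\theta,$$

with equality at $L'=L$. If $\xi=1\pm c$ with equal probabilities and $0\le c\le1$, then

$$\mathbb E\min(x\xi,\theta)\ge\min(x,\theta)\,\mathbb E\min(\xi,1)\ge\min(x,\theta)-c\theta/2.$$

Under $P_0$, a probe applies such a factor to one coordinate, with $c=1$. A duel applies one to each of two coordinates, with $c=1-2\rho\le1/2$. In either case the next vector $L'$ satisfies

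$$\mathbb E_0[T_m(L')\mid\text{past}]\ge T_m(L)-\theta/2=\tfrac12T_m(L)+\tfrac12T_{m+1}(L).$$

The inequality between the outer terms is trivial for $m\ge K$. Induction on $t$ gives $\mathbb E_0T_m(L(t))\ge\mathbb E(K-m-B_t)_+$ for all $m\ge1$. By (2), $K\mathcal E(K,N)\ge g_N$.

Now suppose $\rho<1/4$. Make one duel, then run Plain Sweep with its winner first and its loser last. The first position contributes no error, and the last has posterior probability $2\rho/K$. Thus $K$ times the error is

$$g_{N-1}-(1-2\rho)P(B_{N-1}\le K-2)<g_{N-1}-\tfrac12P(B_{N-1}\le K-2)=g_N.\qquad\square$$

### 2.4. Variant 2: Knockout Sweep

Under $P_0$, a block of depth $j$ takes $2^j+1$ moves on average, which is $c_j:=1+2^{-j}$ per subspace. The true subspace survives its knockout with probability $p^j$. Put

$$J=\min\{j\ge0:2\rho(2^j+1)\ge1\}.$$

Let $s:[0,2]\to[0,1]$ be the increasing piecewise linear function with vertices

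$$(0,0),\ (c_J,p^J),\ (c_{J-1},p^{J-1}),\ \dots,\ (c_0,p^0)=(2,1),$$

and define $\alpha(\delta)=s^{-1}(1-\delta)$.

**Theorem 2.3.** *For all $0<\rho\le1/2$, $0<\delta<1$ and $K\ge2$,*

$$N^*(K,\delta)\ge\alpha(\delta)K-2.$$

*For fixed $\rho$ and $\delta$, as $K\to\infty$,*

$$N^*(K,\delta)=\alpha(\delta)K+\begin{cases}\Theta(\sqrt K),&\text{if }1-\delta=p^j\text{ for some }1\le j\le J,\\ O(1),&\text{otherwise.}\end{cases}$$

For example, $\alpha(\delta)=2(1-\delta)$ if $\rho\ge1/4$, and $\alpha(\delta)=2-\delta/(2\rho)$ if $\delta\le\rho\le1/4$. The polygon gains a corner as $\rho$ falls below each of $1/4,1/6,1/10,1/18,\dots$. The upper bounds are attained by Algorithm 1, which never reconsiders the loser of a duel. The constant $2$ in the lower bound cannot be reduced, since a single knockout attains it when $K=2^j$ and $1-\delta=p^j$, with $1\le j\le J$.

We first record the shape of $s$. The ratio $p^j/c_j$ strictly increases from $j$ to $j+1$ exactly when $2\rho(2^j+1)<1$. Its maximum is therefore $r:=p^J/c_J<1$. For $j<J$, the edge over $[c_{j+1},c_j]$ has slope $2\rho(2p)^j$. These slopes strictly increase with $j$. The largest is less than $r$, because $(c_{J-1},p^{J-1})$ lies below the line $y=rx$. Hence $s$ is concave, each interior vertex is a strict corner, and $s(c_j)\ge p^j$ for every $j\ge0$.

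The lower bounds rest on the following potential. Its parameter $z$ equals 1 except in the analysis of the corners.

**Lemma 2.4.** *Let $\lambda>0$ and $1\le z\le1/r$. For $x\ge0$ define*

$$\ell_j(x)=p^jx-\lambda(1+z2^{-j}),\qquad V(x)=\max\Big\{0,\ \sup_{j\ge0}\ell_j(x)\Big\}.$$

*Under $P_0$, the conditional expected increase of $\sum_kV(L_k)$ is at most $\lambda$ for a duel and at most $\lambda(1+z)/2$ for a probe. Consequently, a strategy making $\bar n$ probes on average under $P_0$ satisfies*

$$K\,P(\text{success})\le KV(1)+\lambda\big[N+2+(z-1)(1+\bar n/2)\big].\tag{3}$$

*Proof.* The claim for probes follows from $V(0)=0$ and $\frac12\ell_j(2x)\le\ell_j(x)+\lambda(1+z)/2$. A duel changes two coordinates, so it suffices to prove

$$\tfrac12V(2px)+\tfrac12V(2\rho x)\le V(x)+\lambda/2.\tag{4}$$

If $V(2\rho x)=0$, this follows from the identity $\frac12\ell_j(2px)=\ell_{j+1}(x)+\lambda/2$.

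Suppose $V(2\rho x)>0$. Since $1+z2^{-j}\ge c_j\ge p^j/r\ge p^jz$, we have $V(y)\le(y-\lambda z)_+$ for all $y$. In particular $2\rho x>\lambda z$. For $y=2px\ge x$, this gives

$$\ell_j(y)-\ell_{j+1}(y)=2^{-j-1}\big(2\rho y(2p)^j-\lambda z\big)>0.$$

Also $V(2px)\ge V(2\rho x)>0$, so $V(2px)=\ell_0(2px)$. The left side of (4) is therefore at most

$$\tfrac12\big(2px-\lambda(1+z)\big)+\tfrac12(2\rho x-\lambda z)=\ell_0(x)+\lambda/2.$$

This proves (4). Finally, $V\ge\max(0,\ell_0)$ implies

$$\max_kL_k\le\lambda(1+z)+\sum_kV(L_k).\tag{5}$$

Taking expectations at time $N$ and using (2) gives (3). □

*Proof of Theorem 2.3.* Write $\alpha=\alpha(\delta)$. Constants may depend on $\rho$ and $\delta$.

**Step 1: the general lower bound.** Let $y=\mu+\lambda x$ be the line through an edge of $s$ containing $(\alpha,1-\delta)$. Then $\lambda>0$, $\mu\ge0$, and $p^j\le\mu+\lambda c_j$ for all $j$. With $z=1$, this gives $V(1)\le\mu$. If the error is at most $\delta$, then (3) yields $K(\mu+\lambda\alpha)\le K\mu+\lambda(N+2)$, so $N\ge\alpha K-2$.

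**Step 2: the upper bound on the first edge.** When a knockout of depth $j$ ends, its champion has likelihood ratio $(2p)^j$. A true champion never fails and is returned. Assign *reward* $(2p)^j$ to each block of depth $j$. For any rule choosing depths from the past responses,

$$K\,P(\text{success})\ge\mathbb E_0[\text{total reward of blocks whose knockout is completed}].\tag{6}$$

Suppose $N/K$ stays below $c_J$ by a fixed amount, and always use depth $J$. Imagine for now an unlimited supply of subspaces and moves. Under $P_0$, block lengths are independent copies of $2^J-1+G$, where $G$ is geometric with mean 2.

Let $\nu$ be the first index at which their sum exceeds $N-2^J$. For $N\ge2^J$, the first $\nu$ knockouts end within the budget. Wald's identity gives $\mathbb E_0\nu\ge(N-2^J)/(2^J+1)$.

The actual supply allows $n_0=\lfloor K/2^J\rfloor$ blocks. Since $n_0(2^J+1)=c_JK-O(1)$, a Chernoff bound makes $P_0(\nu>n)$ exponentially small in $n$ for $n\ge n_0$. Thus $\mathbb E_0(\nu-n_0)_+=o(1)$, and (6) gives

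$$K\,P(\text{success})\ge rN-O(1).$$

If $\alpha<c_J$, a budget of $\alpha K+O(1)$ therefore suffices.

**Step 3: the upper bound on the other edges.** Suppose $(N+2)/K\in[c_{j+1},c_j]$ with $0\le j<J$, and let $\mu+\lambda x$ be the line through this edge. Put $m=N+2-K$ and $\kappa=K/m\in[2^j,2^{j+1}]$.

Open a first block of depth $j$. Divide the rest of the run into *epochs*, with epoch $t$ ending at the $t$th passed probe. Let $U_t$ be the total size of the blocks opened by then, with $U_0=2^j$, and put $X_t=U_t-\kappa t$. Blocks opened in epoch $t+1$ receive depth $j$ if $X_t>0$, and depth $j+1$ otherwise.

Again imagine unlimited supplies, and work under $P_0$. The numbers $F_1,F_2,\dots$ of failed probes in successive epochs are independent, with $P_0(F_t=n)=2^{-n-1}$ and mean 1. Each failure opens one block, so

$$X_{t+1}-X_t=\begin{cases}2^jF_{t+1}-\kappa,&X_t>0,\\ 2^{j+1}F_{t+1}-\kappa,&X_t\le0.\end{cases}$$

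The drift never points away from zero. Hence $\mathbb E_0X_{t+1}^2\le\mathbb E_0X_t^2+O(1)$, and $\mathbb E_0|X_m|=O(\sqrt K)$ uniformly in $\kappa$.

If $\kappa$ stays away from both endpoints, the drift is bounded away from zero. There are then constants $\theta>0$ and $\beta<1$ for which $\mathbb E_0e^{\theta2^{j+1}F_1}<\infty$ and

$$\mathbb E_0e^{\theta(2^jF_1-\kappa)}\le\beta,\qquad\mathbb E_0e^{-\theta(2^{j+1}F_1-\kappa)}\le\beta.$$

Splitting on the sign of $X_t$ gives $\mathbb E_0e^{\pm\theta X_{t+1}}\le\beta\,\mathbb E_0e^{\pm\theta X_t}+O(1)$. In this case $\mathbb E_0|X_m|=O(1)$.

We now restore the limits on subspaces and moves. Every duel and every failed probe discards one subspace. If a knockout ends with $U$ subspaces used and $h$ probes passed, exactly $U-1+h$ moves have therefore been made. For the first block and those opened in the first $m$ epochs, $h\le m-1$. Each such block with $U\le K$ thus completes its knockout within $K+m-2=N$ moves. Since $U_m=K+X_m$, the remaining ones have total size, and hence total reward, at most $|X_m|+2^{j+1}$.

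For $i\in\{j,j+1\}$, the identity $p^i=\mu+\lambda c_i$ gives $(2p)^i=(\mu+\lambda)2^i+\lambda$, where $\mu+\lambda\le1$. The expected number of blocks opened by the end of epoch $m$ is $m+1$. By (6),

$$
\begin{aligned}
K\,P(\text{success})&\ge(\mu+\lambda)\mathbb E_0U_m+\lambda m-\mathbb E_0|X_m|-2^{j+1}\\
&\ge\mu K+\lambda(N+2)-2\mathbb E_0|X_m|-2^{j+1}.
\end{aligned}
$$

If $\alpha$ is interior to the edge, $N=\alpha K+O(1)$ suffices. If $\alpha$ is a corner, using the edge to its right shows that $N=\alpha K+O(\sqrt K)$ suffices.

**Step 4: the lower bound at a corner.** Let $\alpha=c_j$ with $1\le j\le J$. Take an optimal strategy with $N=N^*(K,\delta)$, and put $a=N+2-c_jK$. We know that $0\le a=O(\sqrt K)$, and must show $a=\Omega(\sqrt K)$. Fix $\lambda_1<\lambda_2$ strictly between the slopes of the two edges at this corner.

We first show that the strategy makes many probes. For $\lambda=\lambda_1$ and $z=1$, the value $\ell_j(1)$ is positive and strictly exceeds every other $\ell_i(1)$. Only the finitely many $i$ with $p^i>\lambda_1$ can give a positive value. Hence $V(1)=\ell_j(1)$ also holds for some fixed $z\in(1,1/r]$. Substituting $P(\text{success})\ge p^j$ in (3) gives

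$$\bar n\ge2^{1-j}K-2-\frac{2a}{z-1}=\Omega(K).\tag{7}$$

For $i=1,2$, let $V_i$ be the potential with $\lambda=\lambda_i$ and $z=1$, and set

$$\Phi_i(t)=\sum_kV_i(L_k(t))+\lambda_i(N+2-t).$$

By Lemma 2.4, this is a $P_0$-supermartingale, with $\Phi_i(0)=p^jK+\lambda_ia$. Write its Doob decomposition as $\Phi_i=\Phi_i(0)+Z_i-A_i$, where $Z_i$ is a martingale, $A_i$ is nondecreasing, and both start at zero.

Put $L^*=\max_kL_k(N)$. Then $\Phi_i(N)\ge L^*$ by (5), and $\mathbb E_0L^*\ge p^jK$ by (2). Consequently

$$\mathbb E_0A_i(N)+\mathbb E_0|\Phi_i(N)-L^*|\le\lambda_ia.\tag{8}$$

For the martingale $Z=Z_2-Z_1$, the triangle inequality now gives

$$\mathbb E_0|Z(N)|\le(\lambda_1+\lambda_2)a+(\lambda_2-\lambda_1)a=2\lambda_2a.\tag{9}$$

Since $0\le V_1-V_2\le2(\lambda_2-\lambda_1)$, the increments of $Z$ are bounded. Azuma's inequality gives $\mathbb E_0Z(N)^4=O(K^2)$.

Consider a probe of a subspace whose ratio is $x$. If $V_2(2x)=0$, the probe increases $A_2$ by $\lambda_2$. By (8), the expected number of such probes is at most $a$. Otherwise $V_1(2x)-V_2(2x)\ge\lambda_2-\lambda_1$, while $V_1(0)=V_2(0)=0$. The increment of $Z$ then has conditional variance at least $(\lambda_2-\lambda_1)^2/4$. By (7), $\mathbb E_0Z(N)^2=\Omega(K)$. Hölder's inequality yields

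$$\mathbb E_0|Z(N)|\ge\frac{(\mathbb E_0Z(N)^2)^{3/2}}{(\mathbb E_0Z(N)^4)^{1/2}}=\Omega(\sqrt K).$$

Together with (9), this proves $a=\Omega(\sqrt K)$. □

## 3. COMPARISON WITH PICASSO

The guarantee of [3, Theorem 2.1] uses $KT$ comparisons, where

$$T>\frac{2(K-1)^2}{K^2(1/2-\rho)^2}\ln\frac K\delta.$$

For $K=10$, $\rho=1/4$ and $\delta=0.01$, this is 1800 comparisons. Theorem 2.2 gives $\mathcal E(10,24)\approx0.0123$ and $\mathcal E(10,25)\approx0.0085$, so the optimum is exactly 25. For $\rho=0.1$ and $\delta=0.05$, the guarantee is asymptotic to $12.5K\ln(20K)$, while the optimum is $1.75K+O(1)$.

We next let $\delta$ shrink with $K$. Put $D(q)=q\ln(2q)+(1-q)\ln(2(1-q))$, and let $n=n(K,\delta)>2K$ be the unique solution of $nD(K/n)=\ln(1/\delta)$.

**Theorem 3.1.** *For all $K\ge2$ and $0<\delta<1$,*

$$N^*(K,\delta)\le\lceil n\rceil\le\Big\lceil2K+2\sqrt{K\ln(1/\delta)}+2\ln(1/\delta)\Big\rceil.$$

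*For fixed $0<\rho\le1/2$, we have $N^*(K,\delta)/n\to1$ as $K\to\infty$ and $\delta\to0$, at any relative rates.*

In this limit Plain Sweep is optimal to first order, however small the fixed $\rho>0$ is. If also $\ln(1/\delta)=o(K)$, the optimal budget is $(2+o(1))K$. By contrast, $K-1$ duels would suffice at $\rho=0$.

*Proof.* For $N\ge2K$, Theorem 2.2 and the Chernoff bound give $\mathcal E(K,N)\le P(B_N\le K)\le e^{-ND(K/N)}$. Thus $N^*\le\lceil n\rceil$. Pinsker's inequality gives $(n-2K)^2\le2n\ln(1/\delta)$, which implies the explicit bound.

For the lower bound, let $K$ be large and put $m=\lfloor\sqrt K\rfloor$. Under $P_0$, the number of failed probes is stochastically at most $B_N$. If at most $K-1-m$ probes fail, at least $m+1$ ratios remain positive. Any $m$ of these have product at least $(2\rho)^N$, since each duel has only one loser. The arithmetic–geometric mean inequality and (2) give

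$$\mathcal E(K,N)\ge\frac mK(2\rho)^{N/m}P(B_N\le K-1-m).$$

Use $P(B_N=k)\ge e^{-ND(k/N)}/(N+1)$ and the uniform continuity of $D$. As $K\to\infty$, uniformly in $N\ge2K$,

$$\ln\big(1/\mathcal E(K,N)\big)\le ND(K/N)+o(N).\tag{10}$$

Suppose that $N^*\le(1-\varepsilon)n$ along a subsequence, for some $\varepsilon>0$. Theorem 2.3 gives $N^*\ge(2-o(1))K$. Hence $D(K/n)$ is bounded away from zero, and eventually $N:=\max(N^*,2K)\le(1-\varepsilon/2)n$. Since $D$ decreases on $[0,1/2]$, (10) implies

$$nD(K/n)=\ln(1/\delta)\le(1-\varepsilon/2)\,nD(K/n)+o(n),$$

a contradiction. □

## 4. APPLICATION TO BOUNDED ITEMS

Probes use points far from the origin, and the radius required by Lemma 2.1 grows like $\ln N$. To first order, the radius need not grow with $K$ at all. It must, however, grow with $1/\delta$.

**Theorem 4.1.** *Let $0<\delta<1$.*

*(a) For every $\varepsilon>0$ there is $C=C(\varepsilon,\rho)$ such that, if $M\ge R+(\ln(1/\delta)+C)/\gamma$, then*

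$$\mathcal E_M\big(K,\lfloor(\alpha(\delta)+\varepsilon)K\rfloor\big)\le\delta$$

*for all sufficiently large $K$.*

*(b) Every strategy with budget $N$, query points of norm at most $M$, and worst-case error at most $\delta$ satisfies*

$$N\,\max\Big\{\frac{\gamma(M+R)}2,\ \ln\frac1{4\rho p}\Big\}\ge(K-1)\ln\frac1\delta-K\ln2.$$

*If it only compares different subspaces, the first entry of the maximum can be omitted.*

For fixed $\rho,\gamma,R$, a budget of $O(K)$ with a constant independent of $\delta$ therefore needs a radius of order $\ln(1/\delta)$. The comparisons that PICASSO uses for identification need $\Omega(K\ln(1/\delta))$ for small $\delta$, at any radius. Part (b) is a standard change of measure, in the manner of [5].

*Proof.* (a) Use the probes from the proof of Lemma 2.1, which the true subspace fails with probability at most $\eta$. Fix an integer $h\ge2$. Discard a champion only when its number of passes is less than $h$ times its number of failures.

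For a wrong champion, the number $Q$ of passes preceding each failure satisfies $\mathbb E(3/2)^Q=2$. By Markov's inequality, the champion survives its first $n$ failures with probability at most $(2(2/3)^h)^n$. By Wald's identity, its expected number of probes is at most $2/(1-2(2/3)^h)$. Choose $h$ so that this is at most $2+\varepsilon/3$.

A true champion is discarded only if, for some $n\ge1$, it fails at least $n$ of its first $n(h+1)$ probes. When $e(h+1)\eta\le1/2$, this has probability at most

$$\sum_{n\ge1}\binom{n(h+1)}n\eta^n\le\sum_{n\ge1}\big(e(h+1)\eta\big)^n\le2e(h+1)\eta.$$

The function $\alpha$ is Lipschitz. So there is $\tau\in(0,1)$, depending only on $\varepsilon$ and $\rho$, such that $\delta'=(1-\tau)\delta$ satisfies $\alpha(\delta')\le\alpha(\delta)+\varepsilon/3$. Write $(\alpha(\delta'),1-\delta')$ as a convex combination of two adjacent vertices of $s$. Up to rounding, assign those fractions of the randomly ordered subspaces to blocks of the corresponding depths. Subspaces assigned to the origin are left unused.

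Under $P_0$, all the blocks together take at most $(\alpha(\delta)+2\varepsilon/3)K+O(1)$ moves on average. Blocks preceding that of the true subspace behave as under $P_0$. By the law of large numbers, the probability that the budget runs out before the true subspace's knockout ends is $o(1)$. The error is thus at most $\delta'+2e(h+1)\eta+o(1)$. Taking $C=\ln(4e(h+1)/\tau)$ makes this at most $\delta-\tau\delta/2+o(1)$.

(b) Let $P_k$ now be the transcript law in model (1) for the target $R\boldsymbol u_k$, and let $P_0$ again use fair coins. Apply the chain rule to $\sum_k\mathrm{KL}(P_0\|P_k)$. A query across subspaces contributes $\frac12\ln\frac1{4\rho p}$ to each of two terms. A query within a subspace has $|b|\le M$, and contributes

$$\ln\cosh\frac{\gamma(\boldsymbol a^T\boldsymbol w-b)}2\le\frac{\gamma(M+R)}2$$

to one term. The sum is therefore at most the left side of the claim.

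Let $q_k$ be the probability of returning $k$ under $P_0$. Data processing gives $\mathrm{KL}(P_0\|P_k)\ge(1-q_k)\ln(1/\delta)-\ln2$. Summing over $k$ gives the right side. □

## 5. DISCUSSION

For a bounded target and freely chosen queries, we have determined how far the identification guarantee of [3] can be improved. At any fixed error probability and for large $K$, the optimum is fewer than two comparisons per subspace. Comparisons across subspaces reduce the minimax error exactly when $\rho<1/4$. Even then, an asymptotically optimal strategy needs them only for shallow knockouts.

The lower bounds remain valid when queries must come from a finite catalog. The upper bounds need each subspace to offer a pair whose answer is predictable when that subspace is the true one. They also use two features of (1): repeated responses are independent, and a pair from one wrong subspace gives a fair coin. Whether human respondents behave this way is an empirical question. We have not found an exact formula for general $K$ and $N$ when $\rho<1/4$, or the exact limiting curve at a fixed radius $M$. We have also not addressed the cost of localizing $\boldsymbol w$ within its subspace.
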